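# A short proof of the oracle property in rank-based variable selection

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of Johnson and Peng's oracle theorem for penalized R-estimates in a linear model of fixed dimension. The setting is the classical one: finite Fisher information, a centred design satisfying Noether's condition, monotone square-integrable scores and a positive definite slope matrix. The conditions on the penalty are theirs, with one limit taken locally uniformly. This uniformity is automatic for concave penalties such as scad and hard thresholding, and an example shows that the theorem fails without it. Existence, sparsity and asymptotic normality come from one inequality evaluated at two points. The asymptotic linearity of rank statistics is proved directly rather than quoted. The same inequality gives the companion theorem for the adaptive lasso.

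KEY WORDS: Asymptotic linearity; Contiguity; Oracle property; R-estimate; Scad.

AMS MATHEMATICS SUBJECT CLASSIFICATION CODES: 62J07 (Ridge regression, shrinkage estimator); 62G20 (Asymptotic properties); 62G35 (Robustness).

## 1 Introduction

Penalized rank regression selects variables while tolerating heavy-tailed errors. Suppose that

$$y_i=\boldsymbol\beta_0'\mathbf x_i+\varepsilon_i,\quad (i=1,\ldots,n),\tag{1}$$

where $\mathbf x_i\in\mathbb R^d$, the dimension $d$ is fixed, and the errors are independent with distribution function $F$ and density $f$. Given a non-decreasing function $\phi$ on $(0,1)$, put $\phi_n(i)=\phi\{i/(n+1)\}$. Let $R_i(\mathbf e)$ be the rank of the $i$th coordinate of $\mathbf e\in\mathbb R^n$, with ties broken by index. Johnson and Peng [1] proposed to minimize

$$Q_n(\boldsymbol\beta)=D_n(\boldsymbol\beta)+n\sum_{j=1}^d p_{\lambda_n,j}(|\beta_j|),\qquad D_n(\boldsymbol\beta)=\sum_{i=1}^n\phi_n\{R_i(\mathbf y-\mathbf X\boldsymbol\beta)\}(y_i-\boldsymbol\beta'\mathbf x_i),\tag{2}$$

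where $\mathbf X$ has rows $\mathbf x_i'$ and $D_n$ is Jaeckel's [2] dispersion. Their main theorem is an oracle property: under regularity conditions, some local minimizer finds the zero coefficients and estimates the others as well as if the zeros were known.

The proof in [1] follows the three stages of Fan and Li [3]. A quadratic approximation of $D_n$ gives consistency, a sign argument gives sparsity, and the expansion of an approximate estimating equation gives normality. The probabilistic work lies in quoted results, chiefly Jurečková's asymptotic linearity [4, 5] and Jaeckel's quadratic approximation [2]. Heiler and Willers [6] brought convexity to bear on these results. A more recent account, in a model with measurement errors, is [7]. It combines Hájek's representation, a Hellinger criterion for contiguity, an auxiliary family of rank statistics with bounded scores, and the convexity lemma.

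Special cases have their own treatments. Wilcoxon-type losses, which are sums over pairs, are studied in [8, 9]. When the penalty is exactly constant beyond a multiple of $\lambda_n$, one can check optimality conditions at the oracle estimator, as in [10]. Neither approach covers all the scores and penalties allowed in [1].

In this note we treat the general case, with two simplifications. First, a single first-order inequality on a ball replaces the three stages. It needs no quadratic approximation, preliminary consistency proof, estimating equation or expansion of the penalty. Second, we give a short proof of asymptotic linearity. We replace the rank scores by a smooth function of the errors, carry that replacement to shifted errors by Gronwall's inequality, and apply Taylor's formula. The only probabilistic limit theorems quoted are the law of large numbers and Lindeberg's theorem.

Section 2 states the results, and Section 3 compares the proofs and records the sources of the ideas. The proofs are in the Appendix.

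## 2 Main results

Order the coefficients so that $\beta_{0j}\ne0$ exactly when $j\le s$. Subscripts 1 and 2 on vectors and matrices refer to the first $s$ and the last $d-s$ coordinates; thus $\boldsymbol\beta_{02}=\mathbf 0$. Put $\psi=\phi\circ F$. A dot denotes a derivative. We assume throughout:

- **(C1)** $f$ is absolutely continuous, and $\ell=-\dot f/f$ (zero where $f=0$) satisfies $E\ell^2(\varepsilon_1)<\infty$.
- **(C2)** The $\mathbf x_i$ are fixed and may depend on $n$, $\sum_i\mathbf x_i=\mathbf 0$, $\max_i\|\mathbf x_i\|=o(n^{1/2})$, and $\mathbf X'\mathbf X/n\to\mathbf C$ with $\mathbf C$ positive definite.
- **(C3)** $\phi$ is non-decreasing and square integrable, and $\tau^{-1}=E\{\psi(\varepsilon_1)\ell(\varepsilon_1)\}>0$.

These are among the regularity conditions adopted in [1] from [5, 6], together with the centring of the predictors and the positive definite slope matrix used there. Random predictors are covered in Remark 3. Write

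$$\mathbf A=\tau^{-1}\mathbf C,\qquad \mathbf V=\mathrm{var}\{\psi(\varepsilon_1)\}\,\mathbf C,\qquad \mathbf c_i=n^{-1/2}\mathbf x_i,\qquad m_n=\max_i\|\mathbf c_i\|,$$

and let $a_0>0$ be the least eigenvalue of $\mathbf A$. In the local coordinate $\mathbf u=n^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)$, define

$$G_n(\mathbf u)=D_n(\boldsymbol\beta_0+n^{-1/2}\mathbf u),\qquad \mathbf S_n(\mathbf u)=\sum_i\mathbf c_i\,\phi_n\{R_i(\boldsymbol\varepsilon-n^{-1/2}\mathbf X\mathbf u)\},\qquad \mathbf Z_n=\sum_i\mathbf c_i\psi(\varepsilon_i).$$

We use three preliminary facts. First, by the rearrangement inequality, $G_n(\mathbf u)$ is the maximum of $\sum_i\phi_n(\pi_i)(\varepsilon_i-\mathbf c_i'\mathbf u)$ over permutations $\pi$, and the ranks attain it. Hence $G_n$ is convex and

$$G_n(\mathbf w)\ge G_n(\mathbf u)-\mathbf S_n(\mathbf u)'(\mathbf w-\mathbf u)\quad\text{for all }\mathbf u,\mathbf w.\tag{3}$$

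Second, since $\sum_i\mathbf c_i=\mathbf 0$ and $m_n\to0$, Lindeberg's theorem gives

$$\sum_i\mathbf c_i\,g(\varepsilon_i)\to_d N\big(\mathbf 0,\mathrm{var}\{g(\varepsilon_1)\}\mathbf C\big)\quad\text{for every }g\in L^2(F).\tag{4}$$

In particular, $\mathbf Z_n\to_d N(\mathbf 0,\mathbf V)$. The third fact is asymptotic linearity, which we prove in Appendix A.2: for every $M>0$,

$$\sup_{\|\mathbf u\|\le M}\|\mathbf r_n(\mathbf u)\|\to_p0,\qquad\text{where }\ \mathbf r_n(\mathbf u)=\mathbf S_n(\mathbf u)-\mathbf Z_n+\mathbf A\mathbf u.\tag{5}$$

The main result is Theorem 2.1 of [1], with the uniformity that its proof needs written out as (U).

**THEOREM 2.1** *Assume (C1)–(C3). Let $p_{\lambda_n,j}=p_{\lambda_n}$ be continuous on $[0,\infty)$, with derivative $q_{\lambda_n}$ on $(0,\infty)$. Suppose that, for all fixed $\theta>0$ and $M>0$,*

*(i) $n^{1/2}q_{\lambda_n}(\theta)\to0$ and $\dot q_{\lambda_n}(\theta)\to0$;*

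*(ii) $\liminf_n\lambda_n^{-1}\inf_{0<t\le Mn^{-1/2}}q_{\lambda_n}(t)>0$;*

*(iii) $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$;*

*and that the first limit in (i) is locally uniform:*

$$\sup_{|t-\theta|\le Mn^{-1/2}}n^{1/2}|q_{\lambda_n}(t)|\to0.\tag{U}$$

*Then:*

*(a) There is a sequence $\widehat{\boldsymbol\beta}_n$ with $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|=O_p(n^{-1/2})$ which, with probability tending to one, is a local minimizer of $Q_n$.*

*(b) Every such sequence satisfies $\Pr(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and*

$$n^{1/2}(\mathbf A_{11}+\boldsymbol\Sigma_{11})\big\{\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{01}+(\mathbf A_{11}+\boldsymbol\Sigma_{11})^{-1}\mathbf b_n\big\}\to_d N(\mathbf 0,\mathbf V_{11}),$$

*where $\boldsymbol\Sigma_{11}=\mathrm{diag}\{\dot q_{\lambda_n}(|\beta_{0j}|)\,\mathrm{sgn}(\beta_{0j})\}_{j\le s}$ and $\mathbf b_n=\{q_{\lambda_n}(|\beta_{0j}|)\,\mathrm{sgn}(\beta_{0j})\}_{j\le s}$.*

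*Remark 1.* For a concave or convex penalty, (U) follows from (i), because $q_{\lambda_n}(t)$ lies between $q_{\lambda_n}(\theta/2)$ and $q_{\lambda_n}(2\theta)$ for $\theta/2\le t\le2\theta$. This includes the two penalties for which [1] presents the theorem: scad, with $q_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $a>2$, and hard thresholding, with $q_\lambda(t)=2(\lambda-t)_+$. For an arbitrary penalty satisfying (i), condition (U) is equivalent to

$$n^{1/2}q_{\lambda_n}(\theta+n^{-1/2}u)=n^{1/2}q_{\lambda_n}(\theta)+\dot q_{\lambda_n}(\theta)u+o(1)$$

uniformly for bounded $u$. This is the Taylor expansion used in the last step of the proof in [1].

*Remark 2.* Condition (U) cannot simply be dropped. Take $d=s=1$, $\beta_0=1$, $\lambda_n=n^{-1/4}$ and

$$q_\lambda(t)=2(\lambda-t)_++z^2e^{-z^2},\qquad z=(t-1)/\lambda.$$

The added term and its derivative vanish at $t=1$ and are exponentially small away from 1, so (i)–(iii) hold. However, $n^{1/2}q_{\lambda_n}(1+n^{-1/2}u)\to u^2$ uniformly on $[-M,M]$. By (3) and (5), the almost-everywhere derivative of $u\mapsto Q_n(1+n^{-1/2}u)$ is, uniformly on that interval,

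$$-Z_n+Au+u^2+o_p(1)\ \ge\ -Z_n-A^2/4+o_p(1).$$

The event $Z_n<-A^2/4-1$ has a positive limiting probability that does not depend on $M$. On it, outside an event of vanishing probability, there is no local minimizer with $|u|<M$. Thus (a) fails.

The same argument yields Theorem 2.2 of [1]. Let $\tilde{\boldsymbol\beta}_n$ minimize $D_n$.

**THEOREM 2.2** *Assume (C1)–(C3), and let $\widehat{\boldsymbol\beta}_n$ minimize $Q_n$ with $p_{\lambda_n,j}(t)=\lambda_nt/|\tilde\beta_j|$ and $\lambda_n\ge0$.*

*(a) If $n^{1/2}\lambda_n=O_p(1)$, then $\|\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0\|=O_p(n^{-1/2})$.*

*(b) If $n^{1/2}\lambda_n\to\lambda_0<\infty$ and $n\lambda_n\to\infty$, then $\Pr(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and, with $\mathbf b_1=\{\mathrm{sgn}(\beta_{0j})/|\beta_{0j}|\}_{j\le s}$,*

$$n^{1/2}\mathbf A_{11}(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{01})+\lambda_0\mathbf b_1\to_d N(\mathbf 0,\mathbf V_{11}).$$

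*Remark 3.* Suppose that the predictors are independent and identically distributed, independent of the errors, with a finite nonsingular covariance matrix. After they are standardized as in [1], (C2) holds almost surely. Then (4) and (5) hold conditionally on the predictors, and unconditionally by dominated convergence. Both theorems are deduced from (3)–(5), so they hold for this design too.

## 3 Remarks

Appendix A.1 replaces the whole proof of Theorem 2.1 in [1], and uses only one of the two expansions quoted there. Because it works with one-sided derivatives, the corners of $D_n$ need no special treatment. Appendix A.2 replaces the quoted theory. It uses no likelihood-ratio expansion, none of Le Cam's lemmas, and no auxiliary rank statistics.

Several ingredients are borrowed. That the slope of the penalty overwhelms the score near zero is Fan and Li's observation [3]. Avoiding a separate consistency proof by comparison with an explicit random point is the method that Hjort and Pollard [11] develop for convex criteria.

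In Appendix A.2, Step 1 is Hájek's argument [12], and the plan of transferring it by contiguity is Jurečková's [4]. The contiguity statement in Step 2 is classical. Its proof here is an asymptotic version of Skorokhod's principle that an exponentially integrable logarithmic derivative implies quasi-invariance; see [13]. Slowly smoothed scores are familiar from adaptive estimation [14]. Step 4 is a direct form of a standard fact about subgradients [15], and convexity serves the same purpose in [6]. The contribution of this note is the short route through these ideas, together with the example in Remark 2.

## Appendix A: Proof of Theorem 2.1

### A.1 One inequality at two points

Write $Q_n(\boldsymbol\beta_0+n^{-1/2}\mathbf u)=G_n(\mathbf u)+P_n(\mathbf u)$, where $P_n$ is the penalty term. Let $B_n$ be the closed ball about $\mathbf 0$ with a possibly random radius $M_n=O_p(1)$. By (5), $\eta_n=\sup_{B_n}\|\mathbf r_n\|\to_p0$.

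Let $\mathbf u$ be any local minimizer of $G_n+P_n$ restricted to $B_n$, possibly on the boundary. For $\mathbf w\in B_n$, put $\mathbf u_t=\mathbf u+t(\mathbf w-\mathbf u)$. By (3), for small $t>0$,

$$0\le-t\,\mathbf S_n(\mathbf u_t)'(\mathbf w-\mathbf u)+P_n(\mathbf u_t)-P_n(\mathbf u).$$

Substitute $-\mathbf S_n(\mathbf u_t)=\mathbf A\mathbf u_t-\mathbf Z_n-\mathbf r_n(\mathbf u_t)$, divide by $t$ and let $t\downarrow0$. This gives

$$0\le(\mathbf A\mathbf u-\mathbf Z_n)'(\mathbf w-\mathbf u)+\eta_n\|\mathbf w-\mathbf u\|+\frac{d}{dt}P_n(\mathbf u_t)\Big|_{t=0+},\tag{A1}$$

provided the last derivative exists, as it does in every use below.

Let $\mathbf v_n$ have blocks $\mathbf A_{11}^{-1}\mathbf Z_{n1}$ and $\mathbf 0$, and suppose that $M_n\ge\|\mathbf v_n\|+1$. Put

$$L_n=\inf_{0<t\le M_nn^{-1/2}}n^{1/2}q_{\lambda_n}(t),\qquad \zeta_n=\sup_{B_n}\|\partial P_n/\partial\mathbf u_1\|.$$

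Since $M_n=O_p(1)$, conditions (ii) and (iii) give $L_n\to_p\infty$, and (U) gives $\zeta_n\to_p0$. The next two conclusions hold for all such $\mathbf u$ at once, with probability tending to one.

*Take $\mathbf w=(\mathbf u_1',\mathbf 0')'$.* The derivative in (A1) is at most $-L_n\|\mathbf u_2\|$, so

$$0\le(\|\mathbf A\|M_n+\|\mathbf Z_n\|+\eta_n-L_n)\,\|\mathbf u_2\|.$$

The first factor is negative, and therefore $\mathbf u_2=\mathbf 0$.

*Take $\mathbf w=\mathbf v_n$.* The second block of $\mathbf u-\mathbf v_n$ and the first block of $\mathbf A\mathbf v_n-\mathbf Z_n$ vanish. The first term of (A1) is therefore $-(\mathbf u-\mathbf v_n)'\mathbf A(\mathbf u-\mathbf v_n)$, while the last is at most $\zeta_n\|\mathbf u-\mathbf v_n\|$. We have shown that

$$\mathbf u_2=\mathbf 0\qquad\text{and}\qquad\|\mathbf u-\mathbf v_n\|\le(\eta_n+\zeta_n)/a_0=o_p(1).\tag{A2}$$

For (a), take $M_n=\|\mathbf v_n\|+1$ and minimize the continuous function $G_n+P_n$ over $B_n$, choosing the lexicographically first minimizer for measurability. By (A2), this point is interior with probability tending to one. It then gives a local minimizer of $Q_n$.

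For (b), put $\widehat{\mathbf u}=n^{1/2}(\widehat{\boldsymbol\beta}_n-\boldsymbol\beta_0)$ and take $M_n=\|\mathbf v_n\|+\|\widehat{\mathbf u}\|+1$. Then (A2) gives $\Pr(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and $\mathbf A_{11}\widehat{\mathbf u}_1=\mathbf Z_{n1}+o_p(1)$. By (i), $\boldsymbol\Sigma_{11}\to\mathbf 0$ and $n^{1/2}\mathbf b_n\to\mathbf 0$, so the stated limit follows from (4). It remains to prove (5).

### A.2 Asymptotic linearity

Smooth functions with compact support are dense in $L^2(F)$. Choose such functions $g_n\to\psi$ in $L^2(F)$, repeating terms often enough that

$$m_n(\|\dot g_n\|_\infty+\|\ddot g_n\|_\infty)\to0.\tag{A3}$$

The error made in replacing the rank scores by $g_n$ is

$$\boldsymbol\Delta_n(\mathbf e)=\sum_i\mathbf c_i\big[\phi_n\{R_i(\mathbf e)\}-g_n(e_i)\big].$$

In Steps 1–3, fix $\mathbf u$ and put $h_i=\mathbf c_i'\mathbf u$. Then $\sum_ih_i=0$ and $\sum_ih_i^2=O(1)$.

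*Step 1: $\boldsymbol\Delta_n(\boldsymbol\varepsilon)\to_p\mathbf 0$.* Let $\xi_n=\phi_n\{R_1(\boldsymbol\varepsilon)\}$ and $\xi=\psi(\varepsilon_1)$. By the law of large numbers, $R_1(\boldsymbol\varepsilon)/(n+1)\to F(\varepsilon_1)$ almost surely. The limit is uniformly distributed and $\phi$ has at most countably many jumps, so $\xi_n\to\xi$ almost surely.

By monotonicity, $\phi_n(i)^2\le\phi^2$ on an interval of length $1/(n+1)$ adjacent to $i/(n+1)$: the one to the right if $\phi_n(i)\ge0$, and the one to the left otherwise. These intervals are disjoint, so

$$E\xi_n^2=n^{-1}\sum_i\phi_n(i)^2\le(1+n^{-1})E\xi^2.$$

Fatou's lemma, applied to $2\xi_n^2+2\xi^2-(\xi_n-\xi)^2\ge0$, now gives $E(\xi_n-\xi)^2\to0$.

The variables $\delta_i=\phi_n\{R_i(\boldsymbol\varepsilon)\}-g_n(\varepsilon_i)$ therefore satisfy $E\delta_1^2\to0$. They are exchangeable and $\sum_i\mathbf c_i=\mathbf 0$, whence

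$$E\|\boldsymbol\Delta_n(\boldsymbol\varepsilon)\|^2=(E\delta_1^2-E\delta_1\delta_2)\sum_i\|\mathbf c_i\|^2\le2E\delta_1^2\sum_i\|\mathbf c_i\|^2\to0.$$

*Step 2: $\boldsymbol\Delta_n(\boldsymbol\varepsilon-\mathbf h)\to_p\mathbf 0$.* Fix $\gamma>0$ and put

$$H_n=\{\mathbf e:\|\boldsymbol\Delta_n(\mathbf e)\|>\gamma\},\qquad\mu_n(t)=\Pr(\boldsymbol\varepsilon-t\mathbf h\in H_n),\qquad T_n=\sum_ih_i\ell(\varepsilon_i).$$

The density $\prod_if(e_i+th_i)$ of $\boldsymbol\varepsilon-t\mathbf h$ is absolutely continuous in $t$. Since $\dot f=-\ell f$ almost everywhere, its derivative is the density multiplied by $-\sum_ih_i\ell(e_i+th_i)$. Integrate over $H_n$ and use Fubini's theorem. For $0\le t\le1$ and any $K>0$,

$$\begin{aligned}\mu_n(t)&=\mu_n(0)-\int_0^tE\{T_n\,I(\boldsymbol\varepsilon-z\mathbf h\in H_n)\}\,dz\\&\le\mu_n(0)+E(|T_n|-K)_++K\int_0^t\mu_n(z)\,dz.\end{aligned}$$

Gronwall's inequality yields

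$$\mu_n(1)\le e^K\{\mu_n(0)+E(|T_n|-K)_+\}.$$

By Step 1, $\mu_n(0)\to0$. By (4), $T_n$ converges in law to a normal variable $T$, and $ET_n^2$ is bounded, so the expectations converge as well. Using $x_+\le e^{2x}$, we obtain

$$\limsup_n\mu_n(1)\le e^KE(|T|-K)_+\le e^{-K}Ee^{2|T|}.$$

Let $K\to\infty$.

*Step 3: $\mathbf r_n(\mathbf u)\to_p\mathbf 0$.* By Taylor's formula,

$$\begin{aligned}\mathbf S_n(\mathbf u)-\boldsymbol\Delta_n(\boldsymbol\varepsilon-\mathbf h)&=\sum_i\mathbf c_i\,g_n(\varepsilon_i-h_i)\\&=\sum_i\mathbf c_i\,g_n(\varepsilon_i)-\sum_i\mathbf c_ih_i\,\dot g_n(\varepsilon_i)+O(m_n\|\ddot g_n\|_\infty).\end{aligned}$$

The first sum in the last line differs from $\mathbf Z_n$ by a vector with mean zero and variance tending to zero. The second sum has variance $O(m_n^2\|\dot g_n\|_\infty^2)$. Integration by parts and the Cauchy–Schwarz inequality show that its mean is

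$$n^{-1}\mathbf X'\mathbf X\mathbf u\;E\dot g_n(\varepsilon_1)=n^{-1}\mathbf X'\mathbf X\mathbf u\;E\{g_n(\varepsilon_1)\ell(\varepsilon_1)\}\to\mathbf A\mathbf u.$$

By (A3) and Step 2, $\mathbf S_n(\mathbf u)=\mathbf Z_n-\mathbf A\mathbf u+o_p(1)$.

*Step 4: uniformity.* Adding (3) to the same inequality with $\mathbf u$ and $\mathbf w$ exchanged gives $\{\mathbf S_n(\mathbf u)-\mathbf S_n(\mathbf w)\}'(\mathbf u-\mathbf w)\le0$. Hence

$$\mathbf r_n(\mathbf u)'(\mathbf u-\mathbf w)\le\mathbf r_n(\mathbf w)'(\mathbf u-\mathbf w)+\|\mathbf A\|\,\|\mathbf u-\mathbf w\|^2.$$

Fix $\rho>0$ and a finite $\rho$-net $\mathcal N$ of the ball of radius $M+2\rho$. If $\|\mathbf u\|\le M$ and $\mathbf r_n(\mathbf u)\ne\mathbf 0$, choose $\mathbf w\in\mathcal N$ within $\rho$ of $\mathbf u-2\rho\,\mathbf r_n(\mathbf u)/\|\mathbf r_n(\mathbf u)\|$. The left side is then at least $\rho\|\mathbf r_n(\mathbf u)\|$, and $\|\mathbf u-\mathbf w\|\le3\rho$. Therefore

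$$\sup_{\|\mathbf u\|\le M}\|\mathbf r_n(\mathbf u)\|\le3\max_{\mathbf w\in\mathcal N}\|\mathbf r_n(\mathbf w)\|+9\rho\|\mathbf A\|.$$

The maximum is $o_p(1)$ by Step 3, and $\rho$ is arbitrary. This proves (5) and completes the proof of Theorem 2.1. ∎

## Appendix B: Proof of Theorem 2.2

Here the criteria are convex. If all minimizers of a convex function over $B_n$ are interior, they are exactly its global minimizers. It is therefore enough to apply (A1) on suitable balls.

First take $P_n=0$, $\mathbf w=\mathbf A^{-1}\mathbf Z_n$ and $M_n=\|\mathbf w\|+1$. Then (A1) gives $a_0\|\mathbf u-\mathbf w\|\le\eta_n$, so

$$n^{1/2}(\tilde{\boldsymbol\beta}_n-\boldsymbol\beta_0)=\mathbf A^{-1}\mathbf Z_n+o_p(1).$$

Since $E\ell(\varepsilon_1)=0$, condition (C3) forces $\mathrm{var}\{\psi(\varepsilon_1)\}>0$. The normal limit is thus nondegenerate, and all $\tilde\beta_j$ are non-zero with probability tending to one. The adaptive lasso penalty is then

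$$P_n(\mathbf u)=\sum_j\omega_j\,|n^{1/2}\beta_{0j}+u_j|,\qquad\omega_j=n^{1/2}\lambda_n/|\tilde\beta_j|.$$

For (a), the first block $\boldsymbol\omega_1$ of weights is $O_p(1)$. Take $M_n=(\|\mathbf Z_n\|+\|\boldsymbol\omega_1\|)/a_0+1$ and $\mathbf w=\mathbf 0$. The derivative in (A1) is at most $\|\boldsymbol\omega_1\|\,\|\mathbf u\|$, so

$$a_0\|\mathbf u\|\le\|\mathbf Z_n\|+\|\boldsymbol\omega_1\|+\eta_n.$$

With probability tending to one, every minimizer over $B_n$ is therefore interior, which proves (a).

For (b), put $L_n=\min_{j>s}\omega_j=\min_{j>s}n\lambda_n/|n^{1/2}\tilde\beta_j|$, so that $L_n\to_p\infty$. Also $\zeta_n=\sup_{B_n}\|\partial P_n/\partial\mathbf u_1-\lambda_0\mathbf b_1\|\to_p0$. Let $\mathbf v_n$ have blocks $\mathbf A_{11}^{-1}(\mathbf Z_{n1}-\lambda_0\mathbf b_1)$ and $\mathbf 0$, and take $M_n=\|\mathbf v_n\|+1$. The two choices of $\mathbf w$ in Appendix A.1 give (A2) again, with $\lambda_0\mathbf b_1$ absorbed into $\mathbf Z_{n1}$ in the second. Hence $\Pr(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$ and

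$$n^{1/2}\mathbf A_{11}(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{01})+\lambda_0\mathbf b_1=\mathbf Z_{n1}+o_p(1)\to_dN(\mathbf 0,\mathbf V_{11}).\qquad∎$$

## References

[1] Johnson, B. A. & Peng, L., 2008, Rank-based variable selection. *J. Nonparametr. Statist.*, **20**, 241–252. (Theorem numbers refer to the manuscript of 18 September 2007.)

[2] Jaeckel, L. A., 1972, Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**, 1449–1458.

[3] Fan, J. & Li, R., 2001, Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.*, **96**, 1348–1360.

[4] Jurečková, J., 1969, Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.*, **40**, 1889–1900.

[5] Jurečková, J., 1971, Nonparametric estimate of regression coefficients. *Ann. Math. Statist.*, **42**, 1328–1338.

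[6] Heiler, S. & Willers, R., 1988, Asymptotic normality of R-estimates in the linear model. *Statistics*, **19**, 173–184.

[7] Jurečková, J., Koul, H. L., Navrátil, R. & Picek, J., 2016, Behavior of R-estimators under measurement errors. *Bernoulli*, **22**, 1093–1112.

[8] Wang, L. & Li, R., 2009, Weighted Wilcoxon-type smoothly clipped absolute deviation method. *Biometrics*, **65**, 564–571.

[9] Leng, C., 2010, Variable selection and coefficient estimation via regularized rank regression. *Statist. Sinica*, **20**, 167–181.

[10] Fan, J., Xue, L. & Zou, H., 2014, Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.*, **42**, 819–849.

[11] Hjort, N. L. & Pollard, D., 1993, Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

[12] Hájek, J., Šidák, Z. & Sen, P. K., 1999, *Theory of Rank Tests*. San Diego: Academic Press.

[13] Scheutzow, M. & von Weizsäcker, H., 1998, Which moments of a logarithmic derivative imply quasiinvariance? *Doc. Math.*, **3**, 261–272.

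[14] Bickel, P. J., 1982, On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

[15] Rockafellar, R. T., 1970, *Convex Analysis*. Princeton: Princeton University Press, Sections 24–25.
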